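# The Final Model of Private Stochastic Gradient Push: A Tight Utility Barrier for Every Decaying Schedule and a Pulsed Schedule That Breaks It

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we study how much of the utility guarantee of PrivSGP-VR can hold for the model that is left when training ends. Let $d$ be the dimension, and let $\nu\asymp\sqrt{\log(1/\delta)}/(\sqrt nJ\epsilon)$ for $n$ nodes with $J$ samples and privacy budget $(\epsilon,\delta)$ each. The known bound $\mathcal O(d^{1/2}\nu)$ on the squared gradient norm is an average over all iterations. We prove that the final model can have squared gradient norm $\tilde\Omega(d^{3/5}\nu^{4/5})$ under *every* schedule in which step size times noise variance does not increase. This bound holds for bounded losses, from logarithmic dimension up to $d=\nu^{-1/2}$, and is tight up to logarithms. With linear or cosine decay, the final model has no polynomial convergence rate at all. We then construct a deterministic schedule of sparse, fading noise pulses that achieves $\tilde{\mathcal O}(d^{7/9}\nu^{8/9})$ for the same losses and budget. Decaying schedules are therefore polynomially suboptimal.

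## 1 Introduction

In decentralized learning, $n$ nodes with $J$ samples each cooperate to solve the non-convex problem

$$\min_{x\in\mathbb R^d}f(x)=\frac1n\sum_{i=1}^nf_i(x),\qquad f_i(x)=\frac1J\sum_{j=1}^Jf_i(x;j).\tag{1}$$

Zhu et al. [2024] proposed PrivSGP-VR for this problem. It combines push-sum averaging, a table of stored gradients, and Gaussian noise for differential privacy (DP). With a tuned number of iterations $K$, they bound the squared gradient norm, averaged over nodes and iterations, by $\mathcal O(\sqrt d\,\nu)$, where

$$\nu^2=\frac1{n^2}\sum_{i=1}^n\nu_i^2,\qquad \nu_i\asymp\frac{\sqrt{\log(1/\delta_i)}}{J\epsilon_i}.$$

Their purpose in tuning $K$ is to obtain the best *final* model. A bound on the average covers an iterate drawn at random, but not the last one. For convex problems, this gap can be closed by decaying the step size [Jain et al., 2019]. In private training, it is also common to decay the noise [Yu et al., 2019]. A long noisy start uses almost no privacy budget, so one might expect some decaying schedule to give the final model the rate $\sqrt d\,\nu$.

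We show that none does, and that a schedule which does not decay can do better. Our main contributions are as follows.

- **A tight barrier for all decaying schedules.** For every schedule whose step size times noise variance is non-increasing, we construct a loss on which the final squared gradient norm is $\tilde\Omega(d^{3/5}\nu^{4/5})$ with probability $0.9$. The speedup in the number of nodes drops from $n^{-1/2}$ to $n^{-2/5}$. The loss senses the noise level and uses it to determine when training will end.
- **Failure of linear and cosine decay.** For these schedules, the final squared gradient norm can be $1/\mathrm{polylog}\,K$ in dimension $\mathcal O(\log K)$.
- **A schedule that breaks the barrier.** Periodic noise pulses of slowly fading size achieve $\tilde{\mathcal O}(d^{7/9}\nu^{8/9})$ at negligible extra privacy cost.

| Result | Schedule | Output | Squared gradient norm | Scaling in $n$ |
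|---|---|---|---|---|
| Zhu et al. [2024] | constant | random iterate | $\mathcal O(d^{1/2}\nu)$ | $n^{-1/2}$ |
| Corollary 1 | linear or cosine decay | final model | $\tilde\Omega(1)$ | none |
| Theorems 1 and 2(ii) | best decaying schedule | final model | $\tilde\Theta(d^{3/5}\nu^{4/5})$ | $n^{-2/5}$ |
| Theorem 2(i) | pulsed | final model | $\tilde{\mathcal O}(d^{7/9}\nu^{8/9})$ | $n^{-4/9}$ |

*Table 1: Worst-case utility. The last three rows concern bounded smooth losses with $\log(K/\nu)\lesssim d\le\nu^{-1/2}$. Tildes hide powers of $\log(K/\nu)$.*

## 2 Related Works

Stochastic gradient push originates in [Nedić and Olshevsky, 2016] and was analyzed for non-convex losses by Assran et al. [2019]. Private methods that perturb gradient differences achieve faster rates than gradient perturbation [Arora et al., 2023; Lowy et al., 2023]. They return a random iterate, so they do not address our question.

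The last iterate has been studied extensively for convex losses; see [Jain et al., 2019; Kornowski and Shamir, 2026]. For non-convex losses, Mukherjee and Liu [2025] and Wu [2026] prove its asymptotic convergence without a rate. The closest lower bound is Theorem 1 of Drori and Shamir [2020]. They place a steep region where the iterate will end, and take the dimension so large that the noise in one coordinate is negligible. We borrow the steep region. In our setting, the noise in every coordinate may be large enough to erase all memory of the starting point, so the timing must be recovered from the noise itself.

On the theoretical level, we use several ideas from other fields. Thermodynamic uncertainty relations limit the precision of a diffusive clock by its dissipation [Barato and Seifert, 2015; Liu et al., 2020], and they motivated our upper bounds. We obtain the estimate we need from the analyticity theorem of Liskevich and Perelmuter [1995]. Our hard instance uses noise-dependent barriers, similar to the entropy barriers of Zwanzig [1992]. Its analysis combines Poincaré's argument for rotation numbers with the cone condition used for inertial manifolds [Mallet-Paret and Sell, 1988]. Occasional perturbations also appear in [Jin et al., 2017], where they serve to escape saddle points.

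## 3 Algorithm Development

**Network Model.** The nodes communicate through a fixed sequence of column-stochastic matrices $P^k$ with positive diagonals. Write $\Phi^{k,s}=P^{k-1}\cdots P^s$ and $w^k=\Phi^{k,0}\mathbf 1$.

**Assumption 1 (Mixing).** The quantity $\kappa=\sup_{i,k}\sum_{s<k}\sum_j|\Phi^{k,s}_{ij}/w_i^k-1/n|$ is finite.

This follows from the usual geometric convergence of push-sum. Exact averaging has $\kappa=0$.

**Gradient push with a schedule.** We allow the step size and noise of PrivSGP-VR to vary in time. Starting from $x_i^0=z_i^0=x^0$, node $i$ draws a uniform index $\xi_i^k$ and independent noise $N_i^k\sim\mathcal N(0,\sigma_{i,k}^2I)$, and computes

$$g_i^k=\nabla f_i(z_i^k;\xi_i^k)-\nabla f_i(\phi^k_{i,\xi_i^k};\xi_i^k)+\frac1J\sum_j\nabla f_i(\phi_{i,j}^k;j),$$

$$x_i^{k+1}=\sum_jP_{ij}^k\big(x_j^k-\gamma_k(g_j^k+N_j^k)\big),\qquad z_i^{k+1}=x_i^{k+1}/w_i^{k+1}.$$

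Here $\phi_{i,j}^k$ is the point at which sample $j$ was last used, initially $x^0$.

**Spending the privacy budget.** Zhu et al. take $\sigma_{i,k}^2=K\nu_i^2$. For varying noise, we use the Gaussian composition constraint $\sum_k\sigma_{i,k}^{-2}\le\nu_i^{-2}$. By Jensen's inequality, the variance $\sigma_k^2=n^{-2}\sum_i\sigma_{i,k}^2$ of the averaged noise then satisfies

$$\sum_{k<K}\sigma_k^{-2}\le\nu^{-2}.\tag{2}$$

Conversely, any sequence satisfying (2) is realized by $\sigma_{i,k}=\sigma_k\nu_i/\nu$.

**Definition 1 (Schedule).** A *$\nu$-schedule* is a deterministic sequence $(\gamma_k,\sigma_k)_{k<K}$ with $0<\gamma_k\le1$ that satisfies (2). Its *temperature* is $\theta_k=\gamma_k\sigma_k^2$, and its *mesh* is $\max_k\gamma_k(1+\sqrt d\,\sigma_k)$. It is *decaying* if $\theta_k$ is non-increasing.

With exact averaging and exact local gradients, all nodes follow

$$x_{k+1}=x_k-\gamma_k\nabla f(x_k)+s_kZ_k,\qquad s_k^2=\gamma_k\theta_k,\qquad x_0=x^0,\tag{3}$$

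where the $Z_k$ are independent standard Gaussian vectors. We analyze (3) first and return to the network and the gradient table in Section 4.3.

**Hiding the end of training.** A loss can spoil the final model if the iterate carries accurate information about the time that remains. Noise erases this information, but the way the noise ends supplies it again. A sudden stop marks a moment in time, and a gradual decay offers many samples from which to measure the temperature. Algorithm 1 instead erases with a small number of pulses, whose sizes fade too slowly for one pulse to be distinguished from the next.

> **Algorithm 1: Pulsed schedule**
>
> **Input:** $\nu$, $d$, a temperature $\theta$ and an integer $N$.
>
> 1. Set $\tau=\theta/(4\nu^2)$, $p=2/\theta+12d\log(1/\nu)$, $m=\lceil4\sqrt p\rceil$ and $\Delta=\tau/m$.
> 2. Set $v_0=\nu^{-12}$. Let $v_1,\dots,v_m$ decrease geometrically from $\nu^{-8}$ to $\nu^8$.
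> 3. A *period* consists of $N$ steps with $\gamma=\Delta/N$ and $\sigma^2=\theta/\gamma$. *Pulse $j$* consists of $N$ steps with $\sigma=N$ and $\gamma^2\sigma^2=v_j/N$.
> 4. Run pulse $0$. For $j=1,\dots,m$, run one period and then pulse $j$.
> 5. Run $m$ more periods and return the final model.

## 4 Theoretical Analysis

In this section, we state the lower bound and the guarantees. Throughout, $\nu\le1/10$ and $H=\log(K/\nu)$. The letters $C,c$ denote positive absolute constants that may change between occurrences.

**Assumption 2 (Bounded Smooth Losses).** Every sample loss belongs to the class $\mathcal F_d$ of functions $\mathbb R^d\to[0,1]$ with $1$-Lipschitz gradient.

Such a function satisfies $\|\nabla f\|^2\le2\min\{f,1-f\}\le1$. In our lower bounds, all sample losses equal $f$. These instances therefore meet the assumptions on the losses in [Zhu et al., 2024], with no heterogeneity.

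### 4.1 Lower Bound for Decaying Schedules

**Theorem 1 (Utility Barrier).** For every decaying $\nu$-schedule and every $d$ with $CH\le d\le\nu^{-1/2}$, there is $f\in\mathcal F_d$ for which (3) satisfies

$$\Pr\Big[\|\nabla f(x_K)\|^2\ge H^{-C}d^{3/5}\nu^{4/5}\Big]\ge0.9.$$

*Proof.* See Appendix A. ∎

**Corollary 1 (Linear and Cosine Decay).** Fix $\sigma,q>0$. Let $\sigma_k=\sigma$, and let $\gamma_k\le1$ be non-increasing and within fixed constant factors of $\gamma(1-k/K)^q$, where $\gamma\le1$ may depend on $K$. For all large $K$ and all $d\ge C\log K$, some $f\in\mathcal F_d$ has $\|\nabla f(x_K)\|^2\ge(\log K)^{-C}$ with probability at least $0.9$.

*Proof.* See Appendix A.4. ∎

**Remark 1.** These results also apply without privacy. With unit Gaussian noise we have $\nu=K^{-1/2}$. Hence no non-increasing step sizes $\gamma_k\le1$ give the last iterate of SGD a rate better than $K^{-2/5}$, up to logarithms, even in dimension $\mathcal O(\log K)$ and with $K$ known in advance.

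### 4.2 Utility Guarantee

**Theorem 2 (Utility of the Final Model).** Let $d\le\nu^{-1/2}$ and $\eta\in(0,1)$. There are $\nu$-schedules with mesh at most $\eta$ and $K\le(\nu\eta)^{-C}$ for which the following hold for all $f\in\mathcal F_d$.

(i) Algorithm 1 with $\theta=\nu^{8/9}d^{-2/9}$ gives
$$\mathbb E\|\nabla f(x_K)\|^2\le C\log^4(1/\nu)\,d^{7/9}\nu^{8/9}.$$

(ii) A decaying schedule gives
$$\mathbb E\|\nabla f(x_K)\|^2\le C\log^4(1/\nu)\,d^{3/5}\nu^{4/5}.$$

*Proof.* See Appendix B. ∎

**Remark 2.** Part (ii) is included to show that Theorem 1 is tight. Up to logarithms, part (i) improves on every decaying schedule of polynomial length by the factor $(d^2\nu)^{-4/45}$.

### 4.3 Privacy and Utility over the Network

**Theorem 3 (Transfer).** Under Assumptions 1 and 2, run the method of Section 3 with a $\nu$-schedule of mesh at most $\eta$, and put $\omega=(n\kappa+J)\eta$.

(i) The run can be coupled with (3) so that $\mathbb E\|\nabla f(z_i^K)-\nabla f(x_K)\|\le C\omega/\nu$ for every node $i$.

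(ii) The joint law of all noisy gradients is within total variation distance $C\omega(\sum_i\nu_i^{-2})^{1/2}$ of their law when each $g_i^k$ is replaced by $\nabla f_i(z_i^k)$.

*Proof.* See Appendix C. ∎

**Corollary 2.** If $\omega\le H^{-C}\nu^2$, Theorems 1 and 2 hold for the final model $z_i^K$ of each node, with adjusted constants and with probability $0.8$ in Theorem 1.

*Proof.* For the lower bound, apply Markov's inequality to Theorem 3(i). For the upper bounds, use $|\|a\|^2-\|b\|^2|\le2\|a-b\|$ on the unit ball. ∎

**Remark 3.** An exact local gradient has sensitivity $2/J$. The exact-gradient run is therefore $2/(J\nu_i)^2$-zero-concentrated DP for node $i$ [Bun and Steinke, 2016]. This gives $(\epsilon_i,\delta_i)$-DP when $\nu_i=4\sqrt{\log(1/\delta_i)}/(J\epsilon_i)$ and $\epsilon_i\le\log(1/\delta_i)$. The gradient table increases $\delta_i$ by at most $1+e^{\epsilon_i}$ times the distance in Theorem 3(ii), which a fine mesh makes negligible.

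## 5 Conclusion

For bounded smooth losses and $\log(K/\nu)\lesssim d\le\nu^{-1/2}$, we have determined the best final-model utility of decaying schedules up to logarithms. It is polynomially worse than the averaged guarantee of PrivSGP-VR, and a pulsed schedule recovers part of the difference.

The lower bound concerns the final iterate of gradient perturbation and does not apply to arbitrary private algorithms. It covers all step sizes up to $1$ for recursion (3), while general networks and the gradient table require a fine mesh. We do not know whether $8/9$ is the best exponent over all deterministic schedules, or whether pulses help for unbounded losses.

## References

- J. Altschuler and S. Chewi. Shifted composition I: Harnack and reverse transport inequalities. arXiv:2311.14520, 2023.
- R. Arora, R. Bassily, T. González, C. Guzmán, M. Menart, and E. Ullah. Faster rates of convergence to stationary points in differentially private optimization. *ICML*, 2023.
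- M. Assran, N. Loizou, N. Ballas, and M. Rabbat. Stochastic gradient push for distributed deep learning. *ICML*, 2019.
- A. Barato and U. Seifert. Thermodynamic uncertainty relation for biomolecular processes. *Phys. Rev. Lett.* 114, 2015.
- M. Bun and T. Steinke. Concentrated differential privacy: Simplifications, extensions, and lower bounds. *TCC*, 2016.
- Y. Drori and O. Shamir. The complexity of finding stationary points with stochastic gradient descent. *ICML*, 2020.
- P. Jain, D. Nagaraj, and P. Netrapalli. Making the last iterate of SGD information theoretically optimal. *COLT*, 2019.
- C. Jin, R. Ge, P. Netrapalli, S. Kakade, and M. Jordan. How to escape saddle points efficiently. *ICML*, 2017.
- G. Kornowski and O. Shamir. Gradient descent's last iterate is often (slightly) suboptimal. arXiv:2604.13870, 2026.
- V. Liskevich and M. Perelmuter. Analyticity of submarkovian semigroups. *Proc. AMS* 123, 1995.
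- K. Liu, Z. Gong, and M. Ueda. Thermodynamic uncertainty relation for arbitrary initial states. *Phys. Rev. Lett.* 125, 2020.
- A. Lowy, A. Ghafelebashi, and M. Razaviyayn. Private non-convex federated learning without a trusted server. *AISTATS*, 2023.
- J. Mallet-Paret and G. Sell. Inertial manifolds for reaction diffusion equations in higher space dimensions. *J. AMS* 1, 1988.
- A. Mukherjee and J. Liu. Almost sure convergence analysis of differentially private stochastic gradient methods. arXiv:2511.16587, 2025.
- A. Nedić and A. Olshevsky. Stochastic gradient-push for strongly convex functions on time-varying directed graphs. *IEEE Trans. Automat. Control* 61, 2016.
- W. B. Wu. Ordinary nonconvex SGD under distance-dependent moments: Finite-horizon stationarity and Nagaev bounds. arXiv:2609.30499, 2026.
- L. Yu, L. Liu, C. Pu, M. E. Gursoy, and S. Truex. Differentially private model publishing for deep learning. *IEEE S&P*, 2019.
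- Z. Zhu, Y. Huang, X. Wang, and J. Xu. PrivSGP-VR: Differentially private variance-reduced stochastic gradient push with tight utility bounds. arXiv:2405.02638, 2024.
- R. Zwanzig. Diffusion past an entropy barrier. *J. Phys. Chem.* 96, 1992.

# Appendix

## A Proof of Main Result

Let $D=\lceil C_DH\rceil\le d$ and $M=C_MD$ for large absolute constants $C_D,C_M$. Call $f$ *admissible* if it is periodic and $M$-smooth, with $\sup f-\inf f\le M$. We make two reductions.

First, running $(\gamma_k,s_k)$ on $(f-\inf f)/M\in\mathcal F_d$ is the same as running $(\gamma_k/M,s_k)$ on $f$. The latter schedule is still decaying and satisfies (2). At the cost of a factor $M^2$, we may therefore assume $\gamma_k\le1/M$ and look for an admissible $f$.

Second, we may take $x_0$ uniform on a period cell. Some fixed start then has at least the same success probability, and translating $f$ moves that start to $x^0$.

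Write $t_k=\sum_{j<k}\gamma_j$. All durations refer to this time scale. By (2), the time spent at temperature at most $\vartheta$ satisfies

$$S(\vartheta):=\sum_{k:\theta_k\le\vartheta}\gamma_k\le\vartheta/\nu^2.\tag{4}$$

Let $b$ be the even $2$-periodic function with $b(0)=0$ and $b'(t)=\operatorname{dist}(t,\mathbb Z)$ on $[0,1]$. It is $1$-smooth, takes values in $[0,1/4]$, and equals $t^2/2$ for $|t|\le1/2$.

### A.1 Important Bounds

**Lemma 1 (Anti-concentration).** Run (3) on a periodic $L$-smooth function from a uniform start. Let $v>0$. Suppose that either $Lt_k\le1/3$, or some $j<k$ has $L(t_k-t_j)\le1/3$ and $\sum_{j\le i<k}s_i^2\ge v$. Let $\mathcal A$ be a set with the same periods whose points are at least $1$ apart. For $r\le1/4$ and $Y\sim\mathcal N(0,2vI)$,

$$\Pr[\operatorname{dist}(x_k,\mathcal A)\le r]^2\le\Pr[\|Y\|\le4r]+\Pr[\|Y\|\ge1/3].$$

*Proof.* In the second case, put $a_i=s_i^2/\sum_{j\le l<k}s_l^2$. Since $v\sum_ia_i^2/s_i^2\le1$, we can write $s_iZ_i=a_iG+Z_i'$ for $j\le i<k$, where $G\sim\mathcal N(0,vI)$ is independent of $(Z_i')$. In the first case, add $G$ to $x_0$, which does not change its law modulo the periods.

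Condition on everything except $G$. The largest Lipschitz constant $Q$ of the maps $G\mapsto x_i$, $i\le k$, satisfies $Q\le1+Q/3$. Thus $x_k$ is $G$ plus a $\frac12$-Lipschitz function of $G$.

Suppose that two independent copies $G,G'$ both bring $x_k$ within $r$ of $\mathcal A$. The two outputs are then at distance at most $2r$ or at least $1/2$. Hence $\|G-G'\|\le4r$ or $\|G-G'\|\ge1/3$. Jensen's inequality removes the conditioning. ∎

**Lemma 2 (Radius and Temperature).** Let $y_{k+1}=(1-\gamma_k\lambda_k)y_k+s_kZ_k$ in $\mathbb R^{D-1}$. Suppose that $\lambda_k\in[1/2,\Lambda]$ is determined before $Z_k$, where $\Lambda\ge1$ and $\gamma_k\Lambda\le1/2$. Given the past at step $j<k$, with probability at least $1-2e^{-cD}$,

$$\|y_k\|\le e^{-(t_k-t_j)/2}\|y_j\|+2\sqrt{D\theta_j},$$

and, if $t_k-t_j\ge1$, also $\|y_k\|^2\ge D\theta_{k-1}/(8\Lambda)$.

*Proof.* The law of $\|y+sZ\|$ depends only on $\|y\|$ and increases stochastically with it. By induction, $\|y_k\|$ lies stochastically between the norms of the Gaussian processes with $\lambda\equiv\Lambda$ and $\lambda\equiv1/2$. The second has coordinate variance at most $2\theta_j$. The first has coordinate variance at least $\theta_{k-1}(1-e^{-2\Lambda(t_k-t_j)})/(2\Lambda)$. Chi-square tail bounds finish the proof. ∎

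**Lemma 3 (No Overtaking).** Run (3) on $\frac12\|y\|^2-\alpha u+W(u,y)$, where $u\in\mathbb R$ and $\alpha\ge0$. Suppose that $W$ is $\frac14$-smooth, and is even and $2\pi\ell$-periodic in $u$. Let $j\le k$.

(a) Two solutions driven by the same noise from step $j$ onward satisfy
$$|u_k-u_k'|\le|u_j-u_j'|+\|y_j-y_j'\|+2\pi\ell.$$

(b) For every $a$, we have $\Pr[\max_{j\le i\le k}u_i>a+2\pi\ell]\le2\Pr[u_k>a]$.

*Proof.* Write $(u,y)\succeq(u',y')$ if $u-u'\ge\|y-y'\|$. For such a pair, put $g=u-u'$. The two gradients of $W$ differ by at most $g/2$. After one step, the difference in $u$ is at least $(1-\gamma/2)g$, and the difference in $y$ has norm at most $(1-\gamma)g+\gamma g/2$. So each step preserves $\succeq$.

Each step also commutes with shifts of $u$ by $2\pi\ell$. Placing one solution between two such shifts of the other proves (a).

For (b), stop when $u_i$ first exceeds $a+2\pi\ell$. Round $u_i$ down to a multiple of $2\pi\ell$, and start from there a second solution with the same $y_i$, the same noise and $\alpha=0$. The original stays above it in the order $\succeq$. The second solution's $u$-coordinate is symmetric about its starting value, which exceeds $a$. Hence $u_k>a$ with conditional probability at least $1/2$. ∎

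### A.2 Supporting Lemmas

The first instance handles schedules that spend little time at low temperature.

**Lemma 4 (Noise Floor).** Let $T_0\ge2$, $\vartheta\le c/d$ and $S(\vartheta)\le T_0$. Then some admissible $f$ has $\|\nabla f(x_K)\|^2\ge cd\vartheta/T_0^2$ with probability at least $0.9$.

*Proof.* Take $f(x)=(6T_0d)^{-1}\sum_ib(\sqrt d\,x_i)$. Each rescaled coordinate $\sqrt d\,x_{k,i}$ follows (3) on $b/(6T_0)$ with noise $\sqrt d\,s_k$.

Either $t_K\le2T_0$, or some $j$ has $T_0+1\le t_K-t_j\le2T_0$, and then $\sum_{i\ge j}s_i^2\ge\vartheta$. Lemma 1 with $v=d\vartheta$ gives

$$\Pr\big[\operatorname{dist}(\sqrt d\,x_{K,i},\mathbb Z)\le c\sqrt{d\vartheta}\,\big]\le0.05.$$

By Markov's inequality, with probability at least $0.9$, at least half of the coordinates avoid this event. Each of these contributes at least $c\vartheta/T_0^2$ to $\|\nabla f\|^2$. ∎

The second instance contains a clock that stands still at high temperature and runs at low temperature.

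**Lemma 5 (Clock).** There are absolute constants $A\ge2$ and $C_\Xi$ for which the following holds with $\Xi=C_\Xi H^2$. Let $\vartheta\le1/\Xi$, $S=S(A\vartheta)$ and $T=\Xi(\sqrt S+S\sqrt\vartheta)$. If $1\le T\le S(\vartheta)$, then some admissible $f$ has $\|\nabla f(x_K)\|^2\ge1/T$ with probability at least $0.9$.

*Proof.* The loss depends on only $D$ coordinates, so we work in $\mathbb R^D$. With an absolute constant $\Lambda\ge2$ determined in Step 4, set

$$A=288\Lambda,\qquad A'=10^7A,\qquad \rho=3\sqrt{D\vartheta},\qquad R=\sqrt A\,\rho,$$

$$\alpha=\min\{c_1\rho,S^{-1/2}\},\qquad \ell=c_0\rho^2/\alpha,\qquad\beta=T^{-1/2},\qquad U=30/\alpha.$$

The constants are chosen in the order $c_0,\Lambda,c_1,C_D,C_M,C_\Xi$. A small $c_1$ makes $\ell/R$ and $R/\alpha$ as large as needed. A large $C_\Xi$ makes $R$ as small as needed.

The hypotheses and (4) give $\vartheta\ge\nu^2$, $1\le S\le\nu^{-2}$, $T\ge\Xi$ and $\alpha\le\beta\le1$.

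Let $k_0\le k_1\le k_3$ be the first indices with temperature at most $A'\vartheta$, $A\vartheta$ and $\vartheta$, respectively. Let $k_4$ be the first index with $t_K-t_{k_4}\le T/2$. Then $t_{k_4}\ge t_{k_3}+T/2$.

Call an event *likely* if it has probability at least $0.998$. We use fewer than fifty such events. The choice of $C_D$ makes any event with failure probability $K^2\nu^{-C}e^{-cD}$ likely.

**Step 1: The background process.** Let $B(x)=\sum_ib(x_i)$ and $\Gamma=2\mathbb Z^D$. Let $\zeta_k$ follow (3) on $B$, with the same start and noise as $x_k$. Let $\varsigma$ be the first index with $\operatorname{dist}(\zeta_k,\Gamma)\le50R$. We show that, for a constant $C_*$, it is likely that

$$\varsigma>k_0\qquad\text{and}\qquad t_\varsigma\le t_{k_1}+C_*H.\tag{5}$$

The first claim follows from Lemma 1 with $v=A'\vartheta/8$ and a union bound over $k\le k_0$.

For the second, put $o_{k_1}=0$ and $o_{k+1}=(1-\gamma_k)o_k+s_kZ_k$. It is likely that $\|o_k\|\le R\le0.01$ for all $k\ge k_1$. In particular, all noise increments are then at most $2R$.

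While a coordinate of $\zeta$ is within $1/2$ of an odd integer, its offset from that integer obeys $q_{k+1}=(1+\gamma_k)q_k+s_kZ_{k,i}$. Remaining there for a duration $t$ after $k_1$ requires $|q_{k_1}+G|\le e^{-t/2}$, where $G$ is a Gaussian variable independent of $\zeta_{k_1}$. Apply Lemma 1 in dimension one, with $v=A\vartheta/8$ and conditionally on $G$. The probability of remaining is at most

$$\big(Ce^{-t/2}/\nu+2e^{-c/\vartheta}\big)^{1/2}.$$

So it is likely that every coordinate comes within $1/2$ of an even integer within duration $CH$.

Translate that integer to $0$, and now put $q_k=\zeta_{k,i}-o_{k,i}$. Then

$$q_{k+1}=q_k-\gamma_k\big(b'(q_k+o_{k,i})-o_{k,i}\big).$$

For $|q_k|\le0.6$, the expression in parentheses lies between $q_k/2$ and $q_k$. Thus $q_k$ contracts at rate at least $1/2$, which proves (5).

**Step 2: A direction that the background process misses.** Call a point $z$ *clear* of a unit vector $e$ if

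$$\operatorname{dist}(z,ue+\Gamma)\ge\min\{|u|,1\}/20\qquad\text{whenever }\rho\le|u|\le2U.$$

Draw $G\sim\mathcal N(0,I/D)$ independently of $\zeta$. Modulo $\Gamma$, the density of $tG$ is at most $(\sqrt{D/(2\pi)}/|t|+1/2)^D$. A ball of radius $a$ has volume at most $(2\pi\mathrm e\,a^2/D)^{D/2}$. Hence, for each fixed $z$,

$$\Pr\big[\operatorname{dist}(z,tG+\Gamma)\le\min\{|t|,1\}/8\big]\le2^{-D}.$$

Take a union bound over a grid of spacing $\rho/200$ covering $\rho/2\le|t|\le4U$. The grid has at most $\nu^{-C}$ points, and $1/2\le\|G\|\le2$ except with probability $e^{-cD}$. So $z$ is clear of $G/\|G\|$ except with probability $\nu^{-C}e^{-cD}$.

By averaging, we can fix $e$ such that $0$ is clear and it is likely that all $\zeta_k$ are clear.

Write $x=ue+y$ with $y\perp e$. The $\Gamma$-translates of the cylinder $\{|u|\le U,\ \|y\|\le0.01\}$ are disjoint. Indeed, an intersection would give $\operatorname{dist}(0,ue+\Gamma)\le0.02$ for some $1\le|u|\le2U$, although $0$ is clear.

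**Step 3: The clock is accurate.** Fix a smooth non-decreasing function $\chi$ that equals $0$ on $(-\infty,1]$ and $1$ on $[2,\infty)$. Define

$$W(u,y)=4\alpha\ell\,\chi(\|y\|/\rho)\,\big(1-\cos(u/\ell)\big).$$

The barriers in $u$ are fully present when $\|y\|\ge2\rho$ and absent when $\|y\|\le\rho$. Since $\alpha\ell=c_0\rho^2$ and $\ell\ge\rho$, a small $c_0$ makes $W$ a $\frac14$-smooth function. It also ensures that $\nabla_yW$ is $y$ times a number in $[0,1]$.

Let $k_2$ be the first index with $t_{k_2}\ge t_{k_1}+2C_*H$, so that $k_2\le k_4$. Let $(\tilde u_k,\tilde y_k)$ be the process of Lemma 3, started at the origin at step $k_2$ and driven by the same noise as $x_k$.

Split the steps from $k_2$ to $k_4$ into at most $2\alpha S/\ell+1$ blocks, each of duration at most $\ell/\alpha$. Resample the noise in one block. At the end of that block:

- $\tilde u$ changes by at most $10\ell$ plus a Gaussian of variance at most $2A\vartheta\ell/\alpha\le\ell^2$, because its drift is bounded by $5\alpha$;
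- $\tilde y$ changes by at most $8DA\vartheta\le\ell^2$ in mean square.

By Lemma 3(a), the resulting change in $\tilde u_{k_4}$ has mean square at most $C\ell^2$. The Efron–Stein inequality gives

$$\operatorname{Var}\tilde u_{k_4}\le C(\rho^2S+\ell^2).$$

Put $\bar u=\mathbb E\tilde u_{k_4}$, so that $|\bar u|\le5\alpha S$. Put $r=C(\rho\sqrt S+\ell H)$ with $C$ large. By Chebyshev's inequality and Lemma 3(b), each of the following is likely:

$$|\tilde u_{k_4}-\bar u|\le r,\qquad\max_{k_2\le k\le k_4}\tilde u_k\le\bar u+2r.\tag{6}$$

Since $\tilde u_{k_2}=0$, this also shows $\bar u\ge-2r$. The definitions of $\alpha$ and $T$ give

$$r/\alpha\le CH(\sqrt S+\rho S)\le T/100.\tag{7}$$

**Step 4: The loss.** Put $u_-=\bar u+3r\ge r$ and $u_+=u_-+\beta T+r$. Define $h$ by $h(0)=0$ and

$$-h'(u)=\min\{\beta,\ \alpha+(u-u_-)_+,\ (u_++\beta-u)_+\}.$$

So the downward slope is $\alpha$ up to $u_-$, then rises to $\beta$, and falls to zero after $u_+$. By (7), $u_++\beta\le11/\alpha$. On $[-U,U]$ we have

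$$|h|\le\min\{C,\ \alpha|u|+u^2/2\},\qquad |h'|\le\min\{1,\ \alpha+|u|\}.$$

Define a width and a cutoff by

$$a(u)=\Big(R^2+\frac{10^{-6}u^2}{1+u^2}\Big)^{1/2},\qquad\psi=\big(1-\chi(\|y\|/a(u))\big)\big(1-\chi(2|u|/U)\big).$$

On the cylinder of Step 2, set

$$f=(1-\psi)B+\psi V,\qquad V=\tfrac12\|y\|^2+h(u)+W(u,y).$$

Extend this periodically, and let $f=B$ elsewhere.

The cutoff is supported in the tube $\{|u|\le U,\ \|y\|\le2a(u)\}$. There its first and second derivatives are $\mathcal O(1/a)$ and $\mathcal O(1/a^2)$. In the tube, either $\|x\|\le Ca$ or $a\ge c$. Hence $|V-B|\le CDa^2$ and $\|\nabla(V-B)\|\le CDa$, while $V$ and $B$ are $C$-smooth. The product rule shows that $f$ is admissible.

A clear point of the tube has $|u|<\rho$ or $\min\{|u|,1\}/20\le2R+0.002\min\{|u|,1\}$. Either way, its norm is below $50R$. Therefore $x_k=\zeta_k$ for $k\le\varsigma$ on the likely events above. Translate by a lattice point so that $\|x_\varsigma\|\le50R$.

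Let $R'=50R+2\sqrt{DA'\vartheta}$, a constant multiple of $R$. Consider the region

$$\mathcal Z=\{|u|\le U/2,\ \|y\|\le R'\}.$$

In $\mathcal Z$, we have $\psi=1$ when $|u|\ge2000R'$. In the rest of $\mathcal Z$, we have $B=\|x\|^2/2$. So throughout $\mathcal Z$,

$$f=\tfrac12\|y\|^2+\psi(h+W)+(1-\psi)u^2/2,$$

and consequently

$$\nabla_yf=y+\psi\nabla_yW+\frac{\chi'(\|y\|/a)\,(u^2/2-h-W)}{a\|y\|}\,y.$$

Where the last term is nonzero, $\|y\|\ge a\ge c(R+|u|)$. Also,

$$-\alpha^2/2-8\alpha\ell\le u^2/2-h-W\le2u^2+\alpha^2.$$

For small $c_0$ and $c_1$, it follows that $\nabla_yf=\lambda y$ with $1/2\le\lambda\le\Lambda$. Here $\Lambda$ depends only on $\chi$.

**Step 5: Up to the final window.** Apply Lemma 2 starting from each of $\varsigma$, $\max\{\varsigma,k_1\}$ and $\max\{\varsigma,k_3\}$. For this purpose, continue the recursion with $\lambda=1$ after the first exit from $\mathcal Z$. By (5), with $C_*$ large, it is likely that the following hold from $\varsigma$ up to and including any such exit:

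- $\|y_k\|\le R'$ for all $k$;
- $\|y_k\|\ge2\rho$ if $t_k\ge t_\varsigma+1$ and $k\le k_1$;
- $\|y_k\|\le R$ if $k\ge k_2$;
- $\|y_k\|\le\rho$ if $k\ge k_4$.

An exit can therefore occur only through $|u|>U/2$.

It is also likely that

$$\Big|\sum_{j\le i<k}s_i\langle Z_i,e\rangle\Big|\le\alpha(t_k-t_j)+\ell/8\qquad\text{for all }k_0\le j<k\le K,\tag{8}$$

since each inequality fails with probability at most $2\exp(-\alpha\ell/(4A'\vartheta))\le2e^{-cD}$.

We now show by induction that $x_k\in\mathcal Z$ and $u_k\le u_-$ for $\varsigma\le k\le k_4$. While this holds, three facts are available:

- a single step moves $u$ by at most $\ell/4$;
- for $|u|\ge\ell$, the drift is $\alpha-4\alpha\chi(\|y\|/\rho)\sin(u/\ell)$, which has magnitude at most $5\alpha$;
- for $\ell\le|u|\le2\ell$ and $\|y\|\ge2\rho$, the drift points toward $0$ with magnitude at least $2\alpha$.

Sum the increments since $|u|$ last crossed $\ell$, and use (8). For $k\le k_1$, this gives

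$$|u_k|\le5\ell/4+14\alpha+\ell/8\le2\ell,$$

where the term $14\alpha$ accounts for the short interval after $\varsigma$ in which the barriers may be absent. For later $k$, summing from the last crossing or from $k_1$ gives

$$|u_k|\le3\ell+6\alpha(t_k-t_{k_1})<U/2.$$

In particular, $|u_k|\le r/2\le u_-$ for $k\le k_2$.

From $k_2$ on, $\|y_k\|\le R$, so $x_k$ follows the same recursion as $(\tilde u_k,\tilde y_k)$. Lemma 3(a) gives $|u_k-\tilde u_k|\le r$, and (6) then gives $u_k\le u_-$. This closes the induction and yields

$$u_--5r\le u_{k_4}\le u_-.$$

**Step 6: The final window.** For $k\ge k_4$, the barriers are absent and $\partial_uf=h'$. Let $\hat u_k$ be $u_k$ minus the noise accumulated in this coordinate since $k_4$. That noise has variance at most $\vartheta T\le\rho^2S$. By Kolmogorov's inequality, it is likely that $|u_k-\hat u_k|\le r$ throughout.

Since $0\le-h'\le\beta$, we get $u_--6r\le u_k\le u_+$. So the iterate stays in $\mathcal Z$, and $\hat u_k$ increases at speed at least $\alpha$.

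After a duration of at most $6r/\alpha+1$, the quantity $q_k=\alpha+\hat u_k-u_--r$ is at least $\alpha$. From then on, $-h'(u_k)\ge\min\{\beta,q_k\}$. Thus $q_k$ grows by a factor of at least $1+\gamma_k$ per step until it reaches $\beta$. This takes a duration of at most $2\log(1/\alpha)+1\le CH$.

By (7), both stages end before step $K$. Therefore $\|\nabla f(x_K)\|^2\ge h'(u_K)^2=1/T$. ∎

### A.3 Proof of Theorem 1

**Proof Sketch.** We examine $\mathcal O(\log H)$ temperature levels. If neither instance applies at any of them, the time spent below successive levels grows doubly exponentially. This contradicts the privacy budget.

Let $j_*=\lceil C\log H\rceil$ be such that $2^{(6/5)^{j_*}}>\nu^{-2}$. For $0\le j\le j_*$, put

$$\vartheta_j=A^{j-j_*}(2\Xi)^{-2}\nu^{4/5}d^{-2/5},\qquad S_j=S(\vartheta_j).$$

By (4), $S_j\le\nu^{-2}$. Let $T_0=(2\Xi)^4$.

**Step 1: A short cold phase.** If $S_0\le T_0$, Lemma 4 gives the lower bound $cd\vartheta_0/T_0^2\ge H^{-C}d^{3/5}\nu^{4/5}$.

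**Step 2: Choosing a level.** Suppose $S_0>T_0$. We claim that some $j<j_*$ satisfies

$$T:=\Xi\big(\sqrt{S_{j+1}}+S_{j+1}\sqrt{\vartheta_j}\big)\le S_j.$$

If this fails at $j$, then either

$$S_{j+1}\ge S_j^2/(2\Xi)^2\ge S_j^{3/2}\qquad\text{or}\qquad S_{j+1}\ge S_j\nu^{-2/5}\ge S_j^{6/5}.$$

Failure at every $j$ would give $S_{j_*}>\nu^{-2}$, a contradiction.

**Step 3: Applying the clock.** Lemma 5 applies at this level. By (4) and $d\le\nu^{-1/2}$,

$$T\le\Xi\big(\vartheta_{j_*}^{1/2}/\nu+\vartheta_{j_*}^{3/2}/\nu^2\big)\le\tfrac12\nu^{-3/5}d^{-1/5}+\tfrac12\nu^{-4/5}d^{-3/5}\le\nu^{-4/5}d^{-3/5}.$$

In both cases, undoing the scaling by $M$ proves the theorem. ∎

### A.4 Proof of Corollary 1

Take $\nu=\sigma/\sqrt K$, rescale by $M$ as above, and put $T_0=\Xi^3$. If $t_K\le T_0$, apply Lemma 4 with $\vartheta=c/d$.

Otherwise, let $j$ be the least integer for which the last $j$ steps have duration at least $T_0$, and put $\vartheta=\theta_{K-j}$. The assumed form of $\gamma_k$ gives

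$$T_0\le S(\vartheta)\le S(A\vartheta)=\mathcal O(T_0),\qquad\vartheta=\mathcal O\big(\min\{M^2T_0/j,\ M(j/K)^q\}\big).$$

The implied constants depend only on the fixed parameters. Considering $j\ge\sqrt K$ and $j<\sqrt K$ separately shows that $\vartheta$ is polynomially small in $K$. For large $K$, Lemma 5 therefore applies with $T=\mathcal O(\Xi^{5/2})\le T_0$. ∎

## B Proof of Theorem 2

Put $H_0=\log(1/\nu)$. For part (ii), take $\theta=\nu^{4/5}d^{-2/5}$ and keep only pulse $m$ and the last $m$ periods of Algorithm 1. This schedule is decaying when $N\ge\nu^{-8}$.

In both parts, $\nu\le\theta\le1/d$, $m\le C\sqrt{H_0/\theta}$ and $\tau-\Delta\ge1$. Moreover, for large $N$,

$$\sum_k\sigma_k^{-2}\le\frac1{2\nu^2}+\frac{m+1}N\le\nu^{-2}.$$

**Step 1: Passing to a diffusion.** Let $Q_t$ be the transition semigroup of

$$dX_t=-\nabla f(X_t)\,dt+\sqrt\theta\,d\mathsf B_t,$$

where $\mathsf B$ is Brownian motion. Replace each period by $Q_\Delta$, and replace pulse $j$ by the addition of $\mathcal N(0,v_jI)$.

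With $\gamma=\Delta/N$, Girsanov's theorem and the chain rule bound the KL divergence between the two final laws by

$$\frac{2\tau}\theta(\gamma^2+\gamma\theta d)+\frac{m+1}{2N}.$$

Choose $N$ polynomial in $1/(\nu\eta)$ so that their total variation distance is at most $\nu$ and the mesh is at most $\eta$.

Let $\mu_j$ be the law just after pulse $j$ in the new process, and put $\mu=\mu_m$. It remains to bound the mean of $\|\nabla f\|^2$ under $\mu Q_\tau$.

**Step 2: The pulses hide a shift by one period.** For part (i), we show that

$$\varepsilon:=\operatorname{TV}(\mu Q_{\tau-\Delta},\mu Q_\tau)\le CH_0\sqrt{d/m}.\tag{9}$$

The drift accumulated during the first period has norm at most $\Delta$. Pulse $1$ is independent of it, so deleting this drift changes $\mu_1$ by at most $\Delta/\sqrt{v_1}\le\nu^2$ in total variation. What remains is $\mathcal N(x^0,(v_0+\theta\Delta+v_1)I)$, which is within $C\sqrt d\,\nu^4$ of $\mu_0$. Hence $\operatorname{TV}(\mu_1,\mu_0)\le C\nu^2$.

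Now compare two runs of $m-1$ periods from the same law. One uses the pulse variances $v_2,\dots,v_m$, and the other uses $v_1,\dots,v_{m-1}$. With $g=\log(v_j/v_{j+1})=16H_0/(m-1)$, each pulse contributes KL divergence

$$\tfrac d2(e^{-g}-1+g)\le dg^2/4.$$

Pinsker's inequality and the triangle inequality give $\operatorname{TV}(\mu_m,\mu_{m-1})\le CH_0\sqrt{d/m}$.

Finally, we have

$$\operatorname{TV}(\delta_xQ_1,\delta_{x'}Q_1)\le\|x-x'\|/\sqrt\theta.$$

This is the standard shift argument; see [Altschuler and Chewi, 2023]. Adding $(1-t)(x'-x)$ to a path started at $x$ gives a path from $x'$ whose drift is off by at most $2\|x-x'\|$, and Girsanov's theorem applies.

Deleting pulse $m$ therefore shows that $\mu_mQ_{\tau-\Delta}$ is within $\sqrt{dv_m/\theta}\le\nu^2$ of $\mu_{m-1}Q_\tau$. The latter is within $\operatorname{TV}(\mu_m,\mu_{m-1})$ of $\mu_mQ_\tau$. This proves (9). For part (ii), we use only $\varepsilon\le1$.

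**Step 3: The average over the last period.** Apply Itô's formula to mollifications of $f$, whose Laplacians are at most $d$, and pass to the limit. Since $0\le f\le1$, the mean of $f$ changes by at most $\varepsilon$ over the last period. Thus

$$\frac1\Delta\int_{\tau-\Delta}^\tau\mathbb E_{\mu Q_t}\|\nabla f\|^2\,dt\le\frac\varepsilon\Delta+\frac{\theta d}2.\tag{10}$$

**Step 4: From the average to the endpoint.** We use the following result of Liskevich and Perelmuter [1995]. *A symmetric sub-Markov semigroup on a $\sigma$-finite measure space extends, for $1<p<\infty$, to a holomorphic semigroup of contractions on $L^p$ in the sector $|\arg z|<\arccos|1-2/p|$.*

The semigroup $Q_t$ is symmetric with respect to $\Pi(dx)=e^{-2f(x)/\theta}dx$. For $p\ge2$, the sine of the sector's half-angle is $2\sqrt{p-1}/p\ge p^{-1/2}$. So the sector contains the disc $|z-\tau|<4\Delta$.

Let $\mathcal B$ be the ball of radius $\nu^{-8}$ about $x^0$. Put

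$$\varphi=\|\nabla f\|^2\mathbf 1_{\mathcal B},\qquad F(z)=\int Q_z\varphi\,d\mu.$$

Because of pulse $m$, the Lebesgue density of $\mu$ is at most $(2\pi\nu^8)^{-d/2}$. Hence $F$ is holomorphic in the disc, and there

$$|F(z)|^p\le\|d\mu/d\Pi\|_\infty\,\Pi(\mathcal B)\le e^{2/\theta}\nu^{-12d}=e^p.$$

By Cauchy's estimates, the Taylor polynomial $\mathsf q$ of $F$ at $\tau$ of degree $l=\lceil H_0\rceil$ is within $4^{-l}\le\nu$ of $F$ on $[\tau-\Delta,\tau]$.

Expand $\mathsf q$ in the Legendre polynomials of this interval, which are bounded by $1$. This bounds $|\mathsf q(\tau)|$ by $\sum_{j\le l}(2j+1)=(l+1)^2$ times the average of $|\mathsf q|$. Since $F\ge0$ on the interval, (10) gives

$$F(\tau)\le CH_0^2(\varepsilon/\Delta+\theta d+\nu).$$

The final point has mean squared distance at most $C\nu^{-13}$ from $x^0$. So it lies outside $\mathcal B$ with probability at most $C\nu^3$. Using $1/\Delta=4m\nu^2/\theta$ and $\nu\le\theta$, we obtain

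$$\mathbb E\|\nabla f(x_K)\|^2\le CH_0^4\times\begin{cases}\theta d+\sqrt d\,\nu^2\theta^{-5/4}&\text{in part (i)},\\ \theta d+\nu^2\theta^{-3/2}&\text{in part (ii)}.\end{cases}$$

Substituting the two values of $\theta$ completes the proof. ∎

## C Proof of Theorem 3

Let $\bar x^k$ and $\bar g^k$ be the averages of $x_i^k$ and $g_i^k$ over the nodes. Unrolling the updates gives

$$z_i^k-\bar x^k=-\sum_{s<k}\sum_j\Big(\frac{\Phi_{ij}^{k,s}}{w_i^k}-\frac1n\Big)\gamma_s(g_j^s+N_j^s).$$

We have $\|g_j^s\|\le3$ and $\sigma_{j,s}\le n\sigma_s$. Conditionally on all sampled indices, Minkowski's inequality therefore yields

$$\|z_i^k-\bar x^k\|_{L^2}\le3n\kappa\eta,\qquad\|\bar x^k-\bar x^s\|_{L^2}\le3(k-s)\eta.$$

The age of a table entry depends only on the indices and has second moment at most $2J^2$. Thus $\|z_i^k-\phi_{i,j}^k\|_{L^2}\le C\omega$. Smoothness and the independence of the fresh index give

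$$\|g_i^k-\nabla f_i(z_i^k)\|_{L^2}\le C\omega,\qquad\|\bar g^k-\nabla f(\bar x^k)\|_{L^2}\le C\omega.$$

Given the past and the current indices, $\bar x^{k+1}$ is Gaussian with mean $\bar x^k-\gamma_k\bar g^k$ and covariance $s_k^2I$. By the chain rule and convexity, the KL divergence of the path $(\bar x^k)$ from the path (3) is at most

$$\sum_k\frac{C\omega^2}{\sigma_k^2}\le\frac{C\omega^2}{\nu^2}.$$

Pinsker's inequality gives a coupling with $\Pr[\bar x^K\ne x_K]\le C\omega/\nu$. Together with $\|\nabla f\|\le1$ and the bound on $z_i^K-\bar x^K$, this proves (i).

The noisy gradients $g_i^k+N_i^k$ determine all the models $z_i^k$. The same argument bounds the KL divergence in (ii) by

$$\sum_{i,k}\frac{C\omega^2}{\sigma_{i,k}^2}\le C\omega^2\sum_i\nu_i^{-2}.$$

Pinsker's inequality proves (ii). ∎
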